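\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}

\newcommand{\minEfx}{\textsc{minCost-EFx Allocation}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}}

\title{Tight Approximation Thresholds for Minimum-Cost EFx Allocations\\ with Identical Additive Valuations and Cost Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \minEfx{} problem, agents with a common additive valuation must be given an allocation that is envy-free up to any item (EFx) and as cheap as possible. We study the restricted cost model, in which a bundle costs its value times an agent-specific factor. Deltl (2026) showed that this problem has no polynomial-time $(4/3-\eps)$-approximation unless $\mathrm{P}=\mathrm{NP}$. We determine its approximability exactly. First, the ratio $4/3$ itself is NP-hard to achieve, for every fixed number $n\ge3$ of agents. Second, for any number of agents, an exactly EFx allocation within a factor $4/3+\eps$ of the optimum can be computed in time polynomial in the input length and $1/\eps$. For two agents we give a fully polynomial approximation scheme. Finally, if values are encoded in unary and the number of agents is part of the input, the threshold drops to $7/6$: for every fixed $\eps>0$, the ratio $7/6+\eps$ is achievable in polynomial time and $7/6-\eps$ is NP-hard.
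\end{abstract}

\section{Introduction}

Some recipients are more expensive to serve than others. An agency that ships supplies to several regions would save money by sending little to the remote ones, but fairness limits how uneven the shipments may be. For indivisible items, a standard limit is \emph{envy-freeness up to any item (EFx)}~\cite{CKM}: nobody may prefer a proper subset of another bundle to her own bundle.

Deltl~\cite{Deltl} introduced the problem of finding a cheapest EFx allocation for agents who agree on the values of the items. With general costs, she ruled out every constant approximation ratio. For costs proportional to the value delivered, she ruled out every ratio below $4/3$, but gave no approximation algorithm. We show that in this second model, assuming $\mathrm{P}\neq\mathrm{NP}$, a constant ratio $\rho$ is achievable in polynomial time if and only if $\rho>4/3$.

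\subsection{Related work}

EFx allocations always exist under identical valuations~\cite{PR}. The closest work to ours is~\cite{Deltl}. Besides the two inapproximability results above (Theorems~8 and~13 there), it shows that the restricted model is NP-hard for two agents and for unary input (Theorems~9 and~10), and it gives a pseudo-polynomial algorithm for a fixed number of agents (Theorem~5). Maximizing welfare over EFx allocations with differing valuations has been studied by Bu et al.~\cite{Bu} and by Lim, Neoh and Teh~\cite{Lim}.

Under a common additive valuation, EFx allocations are the pure Nash equilibria of selfish load balancing on identical machines. Fotakis et al.~\cite{Fotakis} and Gairing et al.~\cite{Gairing} studied the complexity of the best and the worst equilibrium with respect to the makespan. Chen, Epstein, Kleiman and van Stee~\cite{Chen} proved that the price of anarchy for the minimum load is $1.7$; see Qin~\cite{Qin} for the corresponding maximin share guarantee of EFx. This yields a $1.7$-approximation for our problem when only one agent has a nonzero cost factor. We know of no better earlier ratio for an arbitrary number of agents, even in that case.

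Our algorithms use several known tools. These are rounding and enumeration of bundle patterns in the style of Hochbaum and Shmoys~\cite{HS}, asymptotic approximation schemes for bin covering~\cite{CJK,JS}, sparsification of subset sums~\cite{KMPS,BN}, and the conversion of a schedule into an equilibrium~\cite{EKM,Gairing}.

\subsection{Our Contributions}

We consider the following problem from~\cite{Deltl}.

\begin{problem}[\minEfx{} with restricted costs]\label{prob:main}\leavevmode\\
\textbf{Input:} A set $M$ of $m$ items, an additive valuation $v$ with nonnegative integer item values, and $n$ agents with nonnegative integer cost factors $\alpha_1,\dots,\alpha_n$.\\
\textbf{Find:} An EFx allocation $\X=(X_1,\dots,X_n)$ of least cost $c(\X)=\sum_i\alpha_i\,v(X_i)$.
\end{problem}

We first strengthen the lower bound of~\cite{Deltl}. The ratio $4/3$ itself is NP-hard to achieve, already with three agents (Theorem~\ref{thm:hard43}). For unary values, we strengthen NP-hardness to inapproximability within $7/6-\eps$ (Theorem~\ref{thm:hard76}).

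Our main contribution is an algorithm that matches both bounds. It achieves $4/3+\eps$ in general (Theorem~\ref{thm:alg43}) and $7/6+\eps$ for unary values (Theorem~\ref{thm:alg76}). The obstacle is that the output must be exactly EFx, and correcting an arbitrarily small rounding error can raise the cost by a constant factor. We correct such errors by moving single items from valuable bundles to poor ones. The loss is then governed by the average value of the bundles involved, which we keep small by leaving few poor bundles below their target. For two agents we obtain a fully polynomial-time approximation scheme (FPTAS, Theorem~\ref{thm:two}). Table~\ref{tab:overview} compares the old and new bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
& Hardness in~\cite{Deltl} & New hardness & New algorithm\\
\midrule
$n=2$ & NP-hard & -- & FPTAS\\
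$n\ge3$ & $4/3-\eps$ & $4/3$ & $4/3+\eps$\\
Unary values, $n$ in the input & NP-hard & $7/6-\eps$ & $7/6+\eps$\\
\bottomrule
\end{tabular}
\caption{Approximability of \minEfx{} with restricted costs.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

An \emph{allocation} $\X=(X_1,\dots,X_n)$ is a partition of $M$ into $n$ possibly empty bundles. We write $\mu(\X)=\min_i v(X_i)$, and $\sigma_k(\X)$ for the sum of the $k$ smallest bundle values.

\smallskip\noindent\emph{Fairness.}
For a bundle $B$ let $r(B)=\max_{x\in B}v(B\setminus\{x\})$, with $r(\emptyset)=0$. An allocation $\X$ is \emph{EFx} if
\[
r(X_i)\le\mu(\X)\qquad\text{for all } i.
\]
Every item of $B$ has value at least $v(B)-r(B)$. If $|B|\ge2$, then every item of $B$ has value at most $r(B)$, and
\begin{equation}\label{eq:size}
v(B)\le\frac{|B|}{|B|-1}\,r(B).
\end{equation}

The next lemma is the known procedure for turning a schedule into an equilibrium~\cite{EKM,Gairing}. We include its short proof.

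\begin{lemma}\label{lem:nash}
The items of any $p$ bundles can be redistributed in polynomial time into $p$ bundles that are EFx among themselves, without decreasing the least bundle value.
\end{lemma}

\begin{proof}
Process the items by non-increasing value. Take the current item $x$ out of its bundle, and put it into a bundle whose value $\ell$ is now least. Afterwards all bundles have value at least $\ell$. Either $x$ returns to its bundle, or $\ell$ was a bundle value before the step. So the minimum never decreases.

We claim that $v(B\setminus\{y\})$ is at most the current minimum whenever $y\in B$ has been processed. In the bundle that receives $x$, every processed $y$ has $v(y)\ge v(x)$, so $v(B\setminus\{y\})\le\ell$. The other bundles gain nothing, so the claim persists for them. At the end, the claim is the EFx condition.
\end{proof}

\noindent\emph{Approximation.}
A $\rho$-approximation algorithm returns an EFx allocation of cost at most $\rho$ times the optimum. We say that $\Y$ \emph{$\lambda$-approximates} $\X$ if $\sigma_k(\Y)\le\lambda\,\sigma_k(\X)$ for all $k\in\{1,\dots,n\}$.

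\begin{observation}\label{obs:sort}
Let $\Y$ $\lambda$-approximate $\X$. If the bundles of $\Y$ are handed out so that larger cost factors receive less valuable bundles, the cost is at most $\lambda\,c(\X)$.
\end{observation}

\begin{proof}
Let $\alpha_1\ge\dots\ge\alpha_n$ and $\alpha_{n+1}=0$. The cost is $\sum_k(\alpha_k-\alpha_{k+1})\sigma_k(\Y)$, whereas
$c(\X)=\sum_k(\alpha_k-\alpha_{k+1})\sum_{i\le k}v(X_i)\ge\sum_k(\alpha_k-\alpha_{k+1})\sigma_k(\X)$.
\end{proof}

\section{Hardness of Approximation}

Our two main reductions use the cost factors $(1,0,\dots,0)$. The optimum is then the least value of $\mu(\X)$ over all EFx allocations $\X$.

\subsection{Three or more agents}

\begin{theorem}\label{thm:hard43}
Fix $n\ge3$. Unless $\mathrm{P}=\mathrm{NP}$, \minEfx{} with restricted costs and $n$ agents has no polynomial-time $\frac43$-approximation.
\end{theorem}

As in~\cite{Deltl}, we use two equal large items that can share a bundle only if the other items can be split evenly. To push the gap past $4/3$, we arrange that in a \texttt{no}-instance \emph{every} EFx allocation is perfectly balanced. We reduce from the following NP-hard problem~\cite{GJ}, writing numbers digit by digit as in the textbook reduction to \textsc{Subset Sum}.

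\begin{problem}[\textsc{3-Sat}]\leavevmode\\
\textbf{Input:} A formula with $q\ge1$ clauses, each consisting of three literals on distinct variables.\\
\textbf{Question:} Is the formula satisfiable?
\end{problem}

\begin{proof}[Proof (Theorem~\ref{thm:hard43})]
We begin with $n=3$.

\step{Construction}
Each item is described by an integer vector. We use three \emph{copies} $t\in\{1,2,3\}$ of the formula. From most to least significant, the positions are: a first position, a position $(t,w)$ for each copy $t$ and variable $w$, a position $(t,C)$ for each copy $t$ and clause $C$, and a last position. Let $h=6q+2$. The items are as follows, with all unmentioned entries equal to zero.
\begin{itemize}
\item Two \emph{large items}, each with first entry $3$ and last entry $h$.
\item For each copy $t$, two \emph{selectors}, each with first entry $1$ and entry $-1$ at every position $(t,w)$.
\item For each copy $t$ and variable $w$, two \emph{literal items}, one for $w$ and one for $\neg w$. Each has entry $1$ at $(t,w)$, and entry $-1$ at $(t,C)$ for every clause $C$ containing its literal.
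\item For each copy $t$ and clause $C$, three \emph{clause items} with entry $1$ at $(t,C)$. One of the three is \emph{marked} and also has last entry $-1$.
\item One item $x^*$ with last entry $9q+3$, and $h$ \emph{unit items} with last entry $1$.
\end{itemize}
Let $\Lambda$ be the sum of the absolute values of all entries of all items, and let $K=2\Lambda+2$. The value of an item is its vector read as a number in base $K$. For a nonzero vector with entries of absolute value below $K$, this number has the sign of the first nonzero entry. Hence all items have positive value, and the values of two sets compare as their summed vectors do lexicographically. The construction takes polynomial time.

The vectors of all items sum to $(12,0,\dots,0,24q+9)$, and $24q+9=4h+1$. Thus $v(M)=4G+1$, where $G$ is the value of a large item.

\step{Completeness}
Fix a satisfying assignment. Let $X_3$ consist of the two large items. Let $X_2$ contain $x^*$ and the following items of each copy: one selector, the items of the true literals, and for each clause as many clause items as it has true literals, including the marked one. The vector of $X_2$ is $(3,0,\dots,0,h+1)$, so $v(X_2)=G+1$. The remaining items form a bundle $X_1$ of value $G$. All three bundles have $r(X_i)\le G$. So the allocation is EFx and has cost $G$.

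\step{Soundness}
Suppose that the formula is unsatisfiable. Let $f(S)$ be the number of marked items in a set $S$, and call $S$ \emph{consistent} if its vector vanishes at all variable and clause positions. We use the following fact.
\begin{quote}
$(*)$ A consistent set with no selector of copy $t$ contains no marked item of that copy. With exactly one selector of copy $t$, it contains at most $q-1$ of them.
\end{quote}
Indeed, in the first case the set has no literal items of copy $t$, and hence no clause items of it. In the second case it has exactly one literal item per variable. These literals form an assignment, which falsifies some clause $C$. The set then has no clause item for $(t,C)$.

Let $\X$ be an EFx allocation. Assume first that the large items share a bundle. The other two bundles are then worth at least $G$ each and at most $2G+1$ together, so $\mu(\X)=G$. The large items therefore have no third item with them, and the bundle $S$ containing $x^*$ has value $G$ or $G+1$. By the choice of $K$, its vector is $(3,0,\dots,0,h)$ or $(3,0,\dots,0,h+1)$. Its last entry is at least $9q+3-f(S)$, which forces $f(S)=3q$. By $(*)$, the set $S$ contains all six selectors, although its first entry is $3$. This is a contradiction.

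So the large items are separated. Name the bundles so that these items lie in $X_1$ and $X_2$. We show that the three bundles have the same vector, by applying the following claim to one position after another.
\begin{quote}
$(**)$ Suppose that the bundles agree at all positions before $\pi$, and that their entries at $\pi$ sum to $3\tau$ for an integer $\tau$. Suppose also that every bundle whose entry at $\pi$ exceeds $\tau$ contains an item whose first nonzero entry is a $1$ at $\pi$. Then all three entries at $\pi$ equal $\tau$.
\end{quote}
Otherwise one bundle has entry at least $\tau+1$ and another has entry at most $\tau-1$. After removing the stated item, the former is still lexicographically larger than the latter, contrary to EFx. This proves $(**)$.

At the first position $\tau=4$, and a bundle with a larger entry contains a selector. At a variable or clause position $\tau=0$, and the only items with a positive entry there have it as their leading $1$. Thus all three bundles are consistent and have first entry $4$. In particular, $X_1$ and $X_2$ contain one selector each, and $(*)$ gives
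\[
f(X_1)\le q-1,\qquad f(X_2)\le q-1,\qquad f(X_3)\ge q+2 .
\]
If $x^*\in X_i$ with $i\in\{1,2\}$, then the last entry of $X_i\setminus\{x^*\}$ is at least $h-q+1$, while that of $X_3$ is at most $h-q-2$. The earlier entries agree, so EFx is violated. Hence $x^*\in X_3$.

At the last position $\tau=8q+3$. Without unit items, $X_1$ and $X_2$ have last entry at most $h\le\tau$, and $X_3$ has last entry at most $9q+3-(q+2)\le\tau$. So $(**)$ applies once more, and all bundles have value $(4G+1)/3>\frac43G$. A $\frac43$-approximation would therefore decide satisfiability.

\step{More agents}
For $n>3$, add $n-3$ items of value $4G+2$. In any allocation some bundle contains no new item, so $\mu(\X)\le4G+1$. In an EFx allocation each new item is therefore alone in its bundle, and the other three bundles form an EFx allocation of the original items. Conversely, adding these singletons preserves EFx. The optimum is unchanged.
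\end{proof}

\subsection{Unary values}

\begin{theorem}\label{thm:hard76}
Fix $\eps>0$. Unless $\mathrm{P}=\mathrm{NP}$, \minEfx{} with restricted costs and $n$ part of the input has no polynomial-time $(\frac76-\eps)$-approximation, even if all item values are at most $m$.
\end{theorem}

The reduction starts from a problem that is NP-hard for unary input~\cite{GJ}.

\begin{problem}[\textsc{Numerical 3-Dimensional Matching}]\leavevmode\\
\textbf{Input:} An integer $B$ and multisets $S_1,S_2,S_3$, each of $k$ positive integers below $B$, with total sum $kB$.\\
\textbf{Question:} Can the numbers be split into $k$ triples of sum $B$, each with one number from every multiset?
\end{problem}

\begin{proof}[Proof (Theorem~\ref{thm:hard76})]
Choose an integer $\kappa\ge60$ with $\frac{7\kappa/2}{3\kappa+13}>\frac76-\eps$. Let $Q=\kappa B$ and $T=3Q+13B$.

\step{Construction}
There are $k+1$ agents, $T$ unit items of value $1$, and $4k$ \emph{number items}. Each $s\in S_1$ gives an item of type~1 and value $Q+9B+s$. Each $s\in S_2$ gives an item of type~2 and value $Q+3B+s$. Each $s\in S_3$ gives two items of type~3 and value $Q+s$. Number items have values between $Q$ and $Q+10B\le T\le m$.

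\step{Completeness}
Given a matching, give all unit items to the first agent, and the four items of one triple to each other agent. Each four-item bundle has $r(X_i)=T$. So the allocation is EFx and has cost $T$.

\step{Soundness}
Let $\X$ be EFx with $\mu(\X)<7Q/2$. We construct a matching. A bundle with four number items has no fifth item, since otherwise $r(X_i)\ge4Q$. Let $g\ge1$ be the number of bundles with at most three number items. Together they hold all unit items and $4k-4(k+1-g)=4(g-1)$ number items. If $g\ge2$, one of them has value at least
\[
\frac{4(g-1)Q+T}{g}=4Q-\frac{Q-13B}{g}\ge\frac{7Q}{2}+1>3(Q+10B).
\]
This bundle contains a unit item, so EFx gives $\mu(\X)\ge7Q/2$, a contradiction.

Hence $g=1$, and one bundle consists of exactly the unit items. So $\mu(\X)\le T$, and any three items in one of the other $k$ bundles are worth at most $T$. None of these bundles has two items of type~1, so each has exactly one. Consequently none has two items of type~2, so each has exactly one, along with two items of type~3. The underlying numbers $s_1,s_2,s_3,s_3'$ of such a bundle satisfy
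\[
s_1+s_2+s_3\le B\qquad\text{and}\qquad s_1+s_2+s_3'\le B.
\]
The left-hand sides of these $2k$ inequalities sum to $2kB$, so all are equalities. Thus $s_3=s_3'$ in each bundle, and the triples $(s_1,s_2,s_3)$ form a matching.

The optimum is therefore at most $T$ for a \texttt{yes}-instance and at least $7Q/2>(\frac76-\eps)T$ for a \texttt{no}-instance.
\end{proof}

\subsection{General cost functions}

For comparison, a simpler use of the zero-valued items in~\cite[Theorem~8]{Deltl} settles general additive costs already for two agents.

\begin{observation}
With two agents, a common additive valuation and additive costs $c_i(x)\in\{0,1\}$, it is NP-hard to decide whether an EFx allocation of cost $0$ exists. Hence no finite ratio is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{observation}

\begin{proof}
Take the numbers of a \textsc{Partition} instance as items, and add two items $z_1,z_2$ of value $0$. Let $c_1(z_2)=c_2(z_1)=1$, and let all other costs be $0$. An allocation has cost $0$ if and only if $z_1\in X_1$ and $z_2\in X_2$. Such an allocation is EFx if and only if $v(X_1)=v(X_2)$.
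\end{proof}

\section{Approximation Algorithms}

\begin{theorem}\label{thm:alg43}
Given an instance of \minEfx{} with restricted costs and a rational $\eps>0$, an EFx allocation of cost at most $\frac43+\eps$ times the optimum can be computed in time polynomial in the input length and $1/\eps$.
\end{theorem}

\begin{theorem}\label{thm:alg76}
For every fixed $\eps>0$, \minEfx{} with restricted costs has a polynomial-time $(\frac76+\eps)$-approximation if item values are encoded in unary.
\end{theorem}

Deleting items of value zero preserves EFx, and so does adding them to a least valuable bundle. We therefore assume that all values are positive. If an EFx allocation has an empty bundle, then each of its bundles has at most one item. So for $m<n$ the partition is unique and the problem is trivial. We assume $m\ge n$, in which case no bundle of an EFx allocation is empty.

Fix an optimal allocation $\X$ and write $\mu=\mu(\X)$. Both algorithms produce a list of EFx allocations, one of which approximates $\X$ well. They order the bundles of each as in Observation~\ref{obs:sort} and return the cheapest.

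Let $\delta\le1/100$ be a positive constant such that $1/\delta$ is an integer. Call $u$ a \emph{scale} for $\X$ if $u\le\mu<(1+\delta)u$ and no item has value in $(u,\mu]$. In Sections~\ref{sec:high}--\ref{sec:repair} we assume that a scale is given and that all values have been divided by it. Thus
\begin{equation}\label{eq:scale}
1\le\mu<1+\delta,\qquad\text{and}\qquad v(x)\le\mu\ \text{ implies }\ v(x)\le1 .
\end{equation}
A bundle of $\X$ is \emph{low} if its value is at most $1+10\delta$, and \emph{high} otherwise. At least one bundle is low.

\subsection{Guessing the high bundles}\label{sec:high}

\begin{definition}
A \emph{frame} consists of an integer $L\in\{1,\dots,n\}$, a set $R\subseteq M$, and a partition of $M\setminus R$ into bundles $Z_{L+1},\dots,Z_n$. It \emph{fits} $\X$ if, after renumbering, the high bundles of $\X$ are $X_{L+1},\dots,X_n$ and the following hold.
\begin{itemize}
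\item[(F1)] $R$ can be partitioned into $L$ bundles of value at least $1$, and $v(R)\le(1+\delta)(1+10\delta)L$.
\item[(F2)] For $i>L$ we have $r(Z_i)\le1+3\delta\le v(Z_i)\le(1+\delta)v(X_i)$. If $|Z_i|\ge2$, all items of $Z_i$ have value in $(9\delta,1]$.
\item[(F3)] If $\mu=1$, then $r(Z_i)\le1$ for every $i>L$ with $|Z_i|=3$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frame}
For fixed $\delta$, a list of frames, one of which fits $\X$, can be computed in polynomial time.
\end{lemma}

\begin{proof}
An item of value above $1+10\delta$ exceeds $\mu$, so it forms a high bundle of $\X$ by itself. Every other high bundle $X_i$ has at least two items. Their values are at least $v(X_i)-\mu$ and at most $\mu$, so they lie in $(9\delta,1]$ by~\eqref{eq:scale}. As $r(X_i)<1+\delta$, there are at most $1/\delta$ of them.

\step{Construction}
Let $N=2/\delta^2$, an even integer. Divide the items with value in $(9\delta,1]$ into classes $1,\dots,N$, where class $j$ holds those with value in $(\frac{j-1}{N},\frac jN]$. Values within a class differ by a factor of at most $1+\delta$. A \emph{pattern} is a multiset of at least $2$ and at most $1/\delta$ classes.

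We try all choices for the number of non-singleton high bundles with each pattern. A choice describes bundles made of \emph{slots}, each belonging to a class. If class $j$ has $k_j$ slots, we fill them with its $k_j$ least valuable items, in an order specified below. These bundles and the singletons of value above $1+10\delta$ are $Z_{L+1},\dots,Z_n$, which determines $L$. The unused items form $R$. We discard the choice if $L<1$ or if some class has too few items.

Call classes above $N/2$ \emph{upper} and the others \emph{lower}. If a three-slot bundle has two upper slots, we fill all slots in arbitrary order. Otherwise, \emph{link} two slots if they lie in the same three-slot bundle and their classes sum to $N+1$. A link joins an upper slot to a lower slot, and a lower slot has at most one link. Sort the slots of each upper class by non-increasing number of links, and fill them with items of non-decreasing value. Then sort the slots of each lower class by non-increasing value of the item linked to them, with unlinked slots last. Fill these too with items of non-decreasing value.

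\step{Running time}
The number of patterns depends only on $\delta$, and each is used at most $n$ times. So there are polynomially many choices.

\step{Correctness}
Consider the choice that agrees with $\X$. Each non-singleton $Z_i$ has the same pattern as $X_i$. Hence
\[
r(Z_i)\le(1+\delta)\mu\le1+3\delta\le\frac{1+10\delta}{1+\delta}\le v(Z_i)\le(1+\delta)v(X_i).
\]
The singletons satisfy (F2) trivially, so (F2) holds.

In each class, $R$ has as many items as the low bundles of $\X$ do, and these are the most valuable items of the class. Outside the classes, $R$ has the same items as the low bundles. Match the two collections within each class in sorted order. This turns the low bundles into a partition of $R$ and multiplies the value of each item by a factor in $[1,1+\delta]$. Thus (F1) holds.

For (F3), let $\mu=1$. Call a filling of the slots \emph{valid} if any two items of a three-slot bundle have total value at most $1$. The filling given by $\X$ is valid. Replacing its items, in sorted order, by the least valuable ones of each class increases no value. So our items admit a valid filling. Two slots of a three-slot bundle cannot have classes summing to $N+2$ or more; in particular, they are not both upper. Classes summing to at most $N$ impose no condition. Validity thus depends only on the links.

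We transform a valid filling into ours. In an upper class, consider the first slot at which the two differ. Say the valid filling has $y$ there and ours has $y'$. Then $v(y')\le v(y)$, and the valid filling has $y'$ in a later slot. If the two slots have $d$ and $d'$ links, then $d\ge d'$. Exchange $y$ and $y'$, and exchange the $d'$ items linked to $y'$ with $d'$ of the items linked to $y$; all these linked items have the same class. Now $y$ is linked only to former partners of its own, and $y'$ only to former partners of $y$ or $y'$. So the filling stays valid. Repeating this makes the fillings agree on all upper classes.

In a lower class, define $y$ and $y'$ in the same way. The later slot is unlinked, or linked to an item worth no more than the partner of $y$. So exchanging $y$ and $y'$ preserves validity. Repeating this yields our filling, which is therefore valid.
\end{proof}

\subsection{Filling the low bundles}\label{sec:low}

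Call a bundle \emph{short} if its value is below $1$. We cannot expect to find the partition promised by (F1), but we can find one with few short bundles.

We use the asymptotic approximation scheme for bin covering~\cite{CJK,JS} in the following form. For every fixed $\gamma>0$ there are a constant $C_\gamma$ and a polynomial-time algorithm that, given items from which $L$ disjoint sets of value at least $1$ can be formed, finds at least $(1-\gamma)L-C_\gamma$ such sets. Items of value at least $1$ may be allowed here, since each can be taken as a set by itself.

\begin{lemma}\label{lem:cover}
For fixed $\delta$ there is a constant $L_0\ge3$ with the following property. Suppose that $v(R)\le2L$ and that $R$ can be partitioned into $L$ bundles, none of them short. Then we can compute a partition of $R$ into $L$ bundles with
\begin{itemize}
\item[(a)] at most $\delta^2L$ short bundles, in polynomial time, if $L\ge L_0$;
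\item[(b)] at most one short bundle and no bundle of value below $1-2\delta$, in polynomial time, if $L<L_0$;
\item[(c)] no short bundle, in time polynomial in the input length and $1/\eps$, if $L=2$ and $v(R)\ge2+\eps$;
\item[(d)] no short bundle, in polynomial time, if $L<L_0$ and the original values are encoded in unary.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use the bin covering scheme with $\gamma=\delta^2/2$, and choose $L_0\ge\max\{3,C_\gamma/\gamma\}$. Keep at most $L$ of the sets found, pad with empty bundles, and place the leftover items anywhere.

\smallskip
(b) We enumerate the largest items and place the rest greedily, following Graham~\cite{Graham}, and then let one bundle top up the others. Let $y_1,y_2,\dots$ be the items by non-increasing value, and let $t=L^2/\delta$. If $|R|\le t+L^2$, use exhaustive search. Otherwise try all of the constantly many placements of $y_1,\dots,y_{t+L^2}$. For each, add the remaining items one by one to a currently least valuable bundle.

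Consider a placement that agrees with the promised partition, with bundle values $p_1,\dots,p_L$, and let $z=v(y_{t+L^2})$. We claim that all bundles end with value at least $1-z$. Otherwise every remaining item was added to a bundle of value below $1-z$, so every bundle that received one ends below $1$. The remaining items are then worth less than $\sum_i\max\{0,1-p_i\}$ in total. This is impossible, since the promised partition uses them to bring every bundle up to $1$.

The items $y_{t+1},\dots,y_{t+L^2}$ have values between $z$ and $v(R)/t\le2\delta/L$. Some bundle holds at least $L$ of them. Move one of these to each other bundle. The other bundles now have value at least $1$, and this one has value at least $1-z-(L-1)2\delta/L\ge1-2\delta$. We return any outcome with the required property.

\smallskip
(c) We need a subset with value in the interval $[1,v(R)-1]$, which has length at least $\eps$. We use the sparsification of~\cite{KMPS,BN}. Process the items one by one, keeping a sorted list of subset sums, each with a witness set. Start with the list $(0)$. For an item $x$, merge the list with its translate by $v(x)$. Then, while three consecutive entries span at most $\eps$, delete the middle one. At most $2v(R)/\eps+2$ entries remain.

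Every subset sum $s$ of the processed items has list entries $s^-\le s\le s^+$ with $s^+-s^-\le\eps$. Merging clearly preserves this. So does a deletion: if it removes the nearest entry on one side of $s$, then $s$ lies between the two outer entries of the triple. In the end, some subset sum $s$ lies in the target interval. Its entries $s^-$ and $s^+$ cannot both lie outside the interval.

\smallskip
(d) Compute all reachable vectors of $L$ bundle values by dynamic programming over the items. With unary values and constant $L$, there are polynomially many.
\end{proof}

\subsection{Restoring EFx}\label{sec:repair}

Take a frame that fits $\X$ and a partition $Z_1,\dots,Z_L$ of $R$. Renumber the remaining bundles, together with their counterparts in $\X$, so that $r(Z_{L+1})\ge\dots\ge r(Z_n)$. The symbols $Z_i$ always denote the bundles before the following process starts.

\begin{definition}
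The \emph{transfer process} considers $i=L+1,\dots,n$ in order. If the least current value among the first $L$ bundles is below $r(Z_i)$, it moves a least valuable item of $Z_i$ to one of these $L$ bundles with that least value. Otherwise it stops. The bundles $Z_{L+1},\dots,Z_{L+s}$ that give an item are the \emph{donors}, and
\[
\bar v=\frac{v(R)+v(Z_{L+1})+\dots+v(Z_{L+s})}{L+s}.
\]
\end{definition}

The next lemma reduces the analysis, for all cost factors at once, to a bound on $\bar v$.

\begin{lemma}\label{lem:repair}
Let $\lambda=\max\{\bar v,1+\delta\}$. An EFx allocation $\Y$ that $\lambda$-approximates $\X$ can be computed from $Z_1,\dots,Z_n$ in polynomial time.
\end{lemma}

\begin{proof}
\textbf{Construction:} Run the transfer process and let
\[
P=\{1,\dots,L+s\}\cup\{i>L+s: v(Z_i)\le\lambda\}.
\]
Apply Lemma~\ref{lem:nash} to the current bundles with index in $P$, and keep $Y_i=Z_i$ for $i\notin P$.

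\step{Correctness}
Let $\theta=r(Z_{L+s+1})$, or $\theta=0$ if $L+s=n$. After the transfer process every bundle has value at least $\theta$. For the first $L$ bundles this is the stopping rule. A donor $Z_i$ is left with value $r(Z_i)\ge\theta$. Every other bundle has value at least $1+3\delta\ge\theta$ by (F2). Lemma~\ref{lem:nash} now gives $\mu(\Y)\ge\theta$, so $r(Y_i)\le\theta\le\mu(\Y)$ for $i\notin P$.

The bundles in $P$ have average value at most $\lambda$, and all others have value above $\lambda$. So $\mu(\Y)$ is attained in $P$. As the bundles in $P$ are EFx among themselves, $r(Y_i)\le\mu(\Y)$ also holds for $i\in P$. Thus $\Y$ is EFx.

Recall that every bundle of $\X$ has value at least $1$. For $k\le|P|$, the $k$ least valuable bundles in $P$ show that $\sigma_k(\Y)\le\lambda k\le\lambda\sigma_k(\X)$. For $k>|P|$, let $J$ index the $k$ least valuable bundles of $\X$, and choose $J'\subseteq J\setminus P$ of size $k-|P|$. By (F2) and $|J\setminus J'|=|P|$,
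\[
\sigma_k(\Y)\le\sum_{i\in P}v(Y_i)+\sum_{i\in J'}v(Z_i)
\le\lambda|P|+(1+\delta)\sum_{i\in J'}v(X_i)\le\lambda\,\sigma_k(\X).\qedhere
\]
\end{proof}

Donors with few items can be worth much more than $1$. We show that such a donor occurs only when there are few donors altogether.

\begin{lemma}\label{lem:donors}
Suppose that $Z_1,\dots,Z_L$ satisfy the guarantee in (a) or (b) of Lemma~\ref{lem:cover}; a partition with no short bundle satisfies both. Then every donor has value at most $2$, and $s\le(1+\delta)L$. If some donor has $r(Z_i)\le1$, then one of $Z_1,\dots,Z_L$ is short, and moreover $s\le\delta L$ under guarantee~(a) and $s=1$ under guarantee~(b).
\end{lemma}

\begin{proof}
A donor has $r(Z_i)>0$, so it has at least two items, all with value in $(9\delta,1]$. With two items it is worth at most $2$. With more it is worth at most $\frac32(1+3\delta)\le2$, by~\eqref{eq:size} and (F2).

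A bundle receives items only while its value is below $1+3\delta$, and each item adds more than $9\delta$. So no bundle receives more than $1/\delta$ items, and a bundle of initial value at least $1-2\delta$ receives at most one. Hence the initially short bundles receive at most $\delta L$ items in total under (a), and at most one under (b). In both cases $s\le(1+\delta)L$.

If some donor has $r(Z_i)\le1$, then so does the last donor. The least value among the first $L$ bundles is then below $1$ at the last move. This least value never decreases, so every move goes to a short bundle. The remaining claims follow.
\end{proof}

We now combine the three steps. Both algorithms try polynomially many candidates for the scale, and all frames from Lemma~\ref{lem:frame} for each. They discard a candidate if $v(R)>2L$, if a subroutine fails, or if the result is not EFx. The running times hold for wrong candidates too, so it suffices to analyze a correct scale and a fitting frame.

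\begin{proof}[Proof (Theorem~\ref{thm:alg43})]
\textbf{Construction:} Let $\delta=1/100$. As scales we try all item values and all powers $(1+\delta)^j\le v(M)$ with $j\ge0$. The largest candidate not exceeding $\mu$ is a scale for $\X$. Given a frame, we partition $R$ as follows. If $L=1$, take $Z_1=R$, which is not short. If $L=2$ and $v(R)\ge2+\eps$, use Lemma~\ref{lem:cover}(c). In all other cases use Lemma~\ref{lem:cover}(a) or~(b), according to $L$. Then apply Lemma~\ref{lem:repair}.

\step{Running time}
The constant $\delta$ does not depend on $\eps$, which enters only through Lemma~\ref{lem:cover}(c). So the time is polynomial in the input length and $1/\eps$.

\step{Correctness}
By Lemma~\ref{lem:repair} and Observation~\ref{obs:sort}, it suffices to show $\bar v\le\frac43+\eps$. By (F1), $v(R)\le1.111L<\frac{10}{9}L$. Hence $\bar v\le\frac43$ whenever
\begin{equation}\label{eq:excess}
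\sum_{i=L+1}^{L+s}\Bigl(v(Z_i)-\frac43\Bigr)\le\frac29L .
\end{equation}

\emph{Case 1: every donor has $r(Z_i)>1$.} The items of a donor are worth at most $1$ each, so every donor has at least three items. By~\eqref{eq:size}, its value is at most $\frac32\cdot1.03<\frac43+0.212$. By Lemma~\ref{lem:donors}, the sum in~\eqref{eq:excess} is at most $0.212\cdot1.01L<\frac29L$.

\emph{Case 2: some donor has $r(Z_i)\le1$.} By Lemma~\ref{lem:donors} some bundle is short, so we used (a) or (b) and $L\ge2$. The sum in~\eqref{eq:excess} is at most $\frac23s$. If $L\ge3$, then $s\le\max\{1,\delta L\}\le L/3$, and~\eqref{eq:excess} holds. If $L=2$, then $v(R)<2+\eps$ and $s=1$, so $\bar v<(4+\eps)/3$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:alg76})]
\textbf{Construction:} Choose $\delta\le\min\{1/100,\eps/13\}$. As scales we try all integers from $1$ to $v(M)$. We partition $R$ by Lemma~\ref{lem:cover}(a) or~(d), according to $L$, and apply Lemma~\ref{lem:repair}. For fixed $\eps$ and unary values this takes polynomial time.

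\step{Correctness}
Consider the scale $u=\mu$, for which (F3) applies. By (F1), $v(R)\le(1+12\delta)L$. We show that $\bar v\le\frac76+13\delta$.

\emph{Case 1: every donor has $r(Z_i)>1$.} By (F2) and (F3), every donor has at least four items. By~\eqref{eq:size}, its value is at most $\frac43+4\delta$. Since $s\le(1+\delta)L$,
\[
(L+s)\bar v\le\frac76(L+s)+\frac{s-L}{6}+12\delta L+4\delta s\le\Bigl(\frac76+13\delta\Bigr)(L+s).
\]

\emph{Case 2: some donor has $r(Z_i)\le1$.} By Lemma~\ref{lem:donors} some bundle is short, so we used (a) and $s\le\delta L$. Then $(L+s)\bar v\le(1+12\delta)L+2\delta L\le\frac76L$.
\end{proof}

\subsection{Two agents}

\begin{theorem}\label{thm:two}
\minEfx{} with restricted costs and two agents admits an FPTAS.
\end{theorem}

We use the FPTAS for \textsc{Subset Sum}~\cite{IK}. Given numbers, a capacity and $\eps\in(0,1)$, it finds a subset within the capacity whose sum is at least $1-\eps$ times the best possible, in time polynomial in the input length and $1/\eps$.

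\begin{proof}
\textbf{Construction:} For each item $x$, run this scheme on the items $y\ne x$ with $v(y)\ge v(x)$, with capacity $(v(M)-v(x))/2$. Let $B$ be the result, and put $Y_2=B\cup\{x\}$ and $Y_1=M\setminus Y_2$. List $(Y_1,Y_2)$ if it is EFx. Also list one arbitrary EFx allocation, obtained from Lemma~\ref{lem:nash}. Order each as in Observation~\ref{obs:sort} and return the cheapest.

\step{Correctness}
Since $\sigma_2$ always equals $v(M)$, only $\sigma_1$ matters. Name the optimal bundles so that $v(X_1)\le v(X_2)$, and let $x$ be a least valuable item of $X_2$. By EFx, $B^*=X_2\setminus\{x\}$ has $v(B^*)\le v(X_1)$, so it respects the capacity. For this $x$ we get
\[
v(Y_1)\le v(X_1)+\eps\,v(B^*)\le(1+\eps)v(X_1)\qquad\text{and}\qquad r(Y_2)=v(B)\le v(Y_1).
\]
If $v(Y_1)\le v(Y_2)$, then $(Y_1,Y_2)$ is EFx and $(1+\eps)$-approximates $\X$. Otherwise $v(M)/2<(1+\eps)v(X_1)$, and every allocation $(1+\eps)$-approximates $\X$.
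\end{proof}

\section{Discussion}

Assuming $\mathrm{P}\neq\mathrm{NP}$, Theorems~\ref{thm:hard43} and~\ref{thm:alg43} identify the constant ratios achievable for Problem~\ref{prob:main} with three or more agents: they are exactly those above $4/3$. For unary values and an arbitrary number of agents the threshold is $7/6$. We do not know whether the ratio $7/6$ itself can be attained in that setting.

Because of the enumeration in Lemmas~\ref{lem:frame} and~\ref{lem:cover}, our running times involve very large constants, also in the exponent. A practical algorithm with a ratio close to $4/3$ would be of interest.

Our analysis also relies on the common valuation, which lets us permute bundles among the agents without affecting EFx. A natural next case is that of two valuation types.

\end{document}
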